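# A short convergence proof for a backtracking BFGS method for symmetric nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the global and superlinear convergence of the backtracking BFGS method of Yuan and Lu for symmetric nonlinear equations. The hypotheses are theirs. The Jacobian is bounded and uniformly positive definite on an open convex set containing the initial level set, the BFGS directions are inexact Newton directions, and, for the superlinear rate, the Jacobian is Hölder continuous at the solution. Linear convergence follows from the trace of the update alone. Superlinear convergence follows by completing a square in the change of the Byrd–Nocedal function.

*Keywords:* BFGS method; Backtracking; Symmetric nonlinear equations; Global convergence; Superlinear convergence

## 1. Introduction

The BFGS method has a classical convergence theory in unconstrained minimization [2–6], to which explicit rates have recently been added [7–11]. Versions for symmetric nonlinear equations were studied in [1,12,13].

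The problem treated here is

$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $g:\mathbb R^n\to\mathbb R^n$ is of class $C^1$ and its Jacobian $\nabla g$ is symmetric. Write $g_k=g(x_k)$ and $\nabla g_k=\nabla g(x_k)$. The method of Yuan and Lu [1] moves from $x_k$ along $d_k=-B_k^{-1}g_k$ and updates

$$B_{k+1}=B_k-\frac{B_ks_ks_k^{\mathrm T}B_k}{s_k^{\mathrm T}B_ks_k}+\frac{y_ky_k^{\mathrm T}}{y_k^{\mathrm T}s_k},\qquad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k. \tag{1.2}$$

Its backtracking test for a steplength $\alpha$ involves no Jacobian:

$$\|g(x_k+\alpha d_k)\|^2\le\|g_k\|^2+\delta\alpha^2g_k^{\mathrm T}d_k. \tag{1.3}$$

The main results of [1], its Theorems 3.1 and 4.1, are global convergence under Assumptions A and B below and superlinear convergence under Assumptions A–C. The argument there takes ten lemmas. It imports the theorem of Byrd and Nocedal [5] on good iterations and the bounded deterioration estimates of [2,4]. It also applies at every index some bounds that [5] provides only for a fraction of the indices, and it takes $\delta$ below a threshold depending on those bounds.

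The shortest earlier approach that we know is based on the function $\psi(B)=\operatorname{tr}B-\ln\det B$ of [5]; see also [6, Section 6.4]. There the change in $\psi$ is expressed through an angle and a Rayleigh quotient. One selects iterations at which both are controlled and obtains a linear rate. Then, once the secant errors are small, one estimates their effect on $\psi$, finds the limits of the angle and the quotient, and recombines the two. Recent analyses of BFGS for minimization [9–11] replace the selection by averaging, still using $\psi$. The closest to ours are [9, Lemma 2.1], which writes the change in $\psi$ as a difference of two terms of the same form, and [7], which bounds the decrease from below by a calculus argument.

Our purpose is to prove both theorems of [1], for all values of the parameters, by a shorter route. It rests on two observations.

* The relative decrease guaranteed by (1.3) is inversely proportional to the amount that (1.2) subtracts from the trace. Powell's trace bound [3] and the Cauchy–Schwarz inequality therefore give a linear rate. No angle, determinant estimate or selection of iterations is needed. (For exact line searches, a rate in terms of the traces of $B_0$ and $B_0^{-1}$ appears in [8].)
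* In suitable variables, the inequality $\ln t\le t-1$ turns the change in $\psi$ into a difference of two squares (Lemma 4.1). This holds for every update, with no smallness condition, and summing it gives the Dennis–Moré condition [2]. We know of no earlier statement of the inequality in this form.

Section 2 recalls the algorithm. Sections 3 and 4 prove global and superlinear convergence. The references serve only as credit, since no result from them is assumed.

## 2. Algorithm

All norms are Euclidean or induced by the Euclidean norm.

**Algorithm 1** (Yuan and Lu [1]).

*Step 0:* Take $x_0\in\mathbb R^n$, a symmetric positive definite $B_0$ and $r,\delta,\rho\in(0,1)$. Set $k=0$.

*Step 1:* If $g_k=0$, stop. Otherwise set $d_k=-B_k^{-1}g_k$.

*Step 2:* If $\|g(x_k+d_k)\|\le\rho\|g_k\|$, set $\alpha_k=1$ and skip Step 3.

*Step 3:* Take for $\alpha_k$ the largest of $1,r,r^2,\dots$ that satisfies (1.3).

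*Step 4:* Set $x_{k+1}=x_k+\alpha_kd_k$. Define $B_{k+1}$ by (1.2) if $y_k^{\mathrm T}s_k>0$, and by $B_{k+1}=B_k$ if not. Increase $k$ by one and return to Step 1.

For a symmetric positive definite $B$ and vectors $s,y$ with $y^{\mathrm T}s>0$, put

$$u=\frac{s}{\|s\|},\qquad p=\frac{Bs}{\sqrt{s^{\mathrm T}Bs}},\qquad q=\frac{y}{\sqrt{y^{\mathrm T}s}}. \tag{2.1}$$

Then $u^{\mathrm T}p>0$ and $u^{\mathrm T}q>0$. The BFGS update $B_+$ of $B$ and the vector $Bu$ are given by

$$B_+=B-pp^{\mathrm T}+qq^{\mathrm T},\qquad Bu=(u^{\mathrm T}p)\,p. \tag{2.2}$$

The next lemma is classical. Its proof uses the product form of [14].

**Lemma 2.1.** *The matrix $B_+$ is symmetric positive definite, and $\det B_+=(u^{\mathrm T}q/u^{\mathrm T}p)^2\det B$.*

**Proof.** Let $C=B-pp^{\mathrm T}$ and $T=I+(q-p)u^{\mathrm T}/u^{\mathrm T}p$. By (2.2), $u^{\mathrm T}C=0$, so $TC=C=CT^{\mathrm T}$. Also $Tp=q$. Hence $TBT^{\mathrm T}=C+qq^{\mathrm T}=B_+$, and $\det T=u^{\mathrm T}q/u^{\mathrm T}p>0$. □

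Thus every $B_k$ in Algorithm 1 is positive definite, and $g_k^{\mathrm T}d_k<0$ whenever $g_k\ne0$.

## 3. Global convergence

Let $\Omega=\{x:\|g(x)\|\le\|g_0\|\}$. The following two assumptions are those of [1].

**Assumption A.** There are an open convex set $\Omega_1\supset\Omega$ and constants $M\ge m>0$ such that

$$\|\nabla g(x)\|\le M,\qquad d^{\mathrm T}\nabla g(x)d\ge m\|d\|^2\qquad(x\in\Omega_1,\ d\in\mathbb R^n).$$

**Assumption B.** There is $\epsilon\in(0,1)$ such that every direction computed in Step 1 satisfies $\|(\nabla g_k-B_k)d_k\|\le\epsilon\|g_k\|$, that is,

$$\|g_k+\nabla g_kd_k\|\le\epsilon\|g_k\|. \tag{3.1}$$

Under Assumption A, integration along a segment gives, for $x,z\in\Omega_1$,

$$(g(x)-g(z))^{\mathrm T}(x-z)\ge m\|x-z\|^2,\qquad m\|x-z\|\le\|g(x)-g(z)\|\le M\|x-z\|. \tag{3.2}$$

In particular, the closed set $\Omega$ is bounded, hence compact. So the nondecreasing function

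$$\omega(t)=\max\{\|\nabla g(x+h)-\nabla g(x)\|:x\in\Omega,\ \|h\|\le t\}$$

tends to $0$ as $t\to0$, and

$$\|g(x+h)-g(x)-\nabla g(x)h\|\le\omega(\|h\|)\|h\|\qquad(x\in\Omega,\ h\in\mathbb R^n). \tag{3.3}$$

Condition (3.1) is the inexact Newton condition of [15], and the next lemma adapts the usual backtracking estimate for such directions [16].

**Lemma 3.1.** *Let Assumptions A and B hold, and put $\nu=2/m$. Then the search in Step 3 is always finite, all iterates lie in $\Omega$, and there is $c>0$ such that, at every iteration,*

$$\|d_k\|\le\nu\|g_k\|,\qquad \|g_{k+1}\|^2\le\|g_k\|^2+c\,g_k^{\mathrm T}d_k. \tag{3.4}$$

**Proof.** Fix $a\in(0,1]$ so small that $\nu a+\nu\,\omega(\nu a\|g_0\|)\le1-\epsilon$. Suppose inductively that $x_k\in\Omega$, and let $g_k\neq0$. By (3.1), $m\|d_k\|\le\|\nabla g_kd_k\|\le2\|g_k\|$. This is the first bound in (3.4), and it implies

$$0<-g_k^{\mathrm T}d_k\le\nu\|g_k\|^2. \tag{3.5}$$

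Let $0<\alpha\le a$. Since $g_k+\alpha\nabla g_kd_k=(1-\alpha)g_k+\alpha(g_k+\nabla g_kd_k)$, (3.1) and (3.3) give

$$\|g(x_k+\alpha d_k)\|\le\bigl[1-\alpha(1-\epsilon)+\alpha\nu\,\omega(\nu a\|g_0\|)\bigr]\|g_k\|\le(1-\nu\alpha^2)\|g_k\|.$$

The factor $1-\nu\alpha^2$ lies in $[0,1]$, so by (3.5),

$$\|g(x_k+\alpha d_k)\|^2\le(1-\nu\alpha^2)\|g_k\|^2\le\|g_k\|^2+\delta\alpha^2g_k^{\mathrm T}d_k.$$

Thus (1.3) holds for all $\alpha\in(0,a]$, and Step 3, if reached, ends with $\alpha_k\ge ra$. If instead Step 2 accepts the step, then $\|g_{k+1}\|^2\le\|g_k\|^2+(1-\rho^2)\nu^{-1}g_k^{\mathrm T}d_k$ by (3.5). In both cases (3.4) holds with $c=\min\{\delta r^2a^2,(1-\rho^2)/\nu\}$, and therefore $x_{k+1}\in\Omega$. □

If the algorithm stops, it has solved (1.1). From now on we suppose that it does not stop.

**Theorem 3.1.** *Let Assumptions A and B hold. Then (1.1) has a unique solution $x^*$, and there is $\tau\in(0,1)$ such that the iterates of Algorithm 1 satisfy*

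$$m\|x_k-x^*\|\le\|g_k\|\le\tau^k\|g_0\|\qquad(k\ge0). \tag{3.6}$$

*In particular, $\|g_k\|\to0$ and $x_k\to x^*$.*

**Proof.** By (3.2), $y_k^{\mathrm T}s_k\ge m\|s_k\|^2>0$, so no update is skipped. Define $p_k,q_k$ by (2.1) from $B_k,s_k,y_k$. Then

$$\|q_k\|^2\le\frac{M^2}{m},\qquad\|p_k\|^2=\frac{\|B_kd_k\|^2}{d_k^{\mathrm T}B_kd_k}=\frac{\|g_k\|^2}{-g_k^{\mathrm T}d_k}.$$

Put $L=\operatorname{tr}B_0+M^2/m$. Taking traces in (2.2) and summing gives, for $k\ge1$,

$$\sum_{j<k}\|p_j\|^2=\operatorname{tr}B_0-\operatorname{tr}B_k+\sum_{j<k}\|q_j\|^2\le kL.$$

By the Cauchy–Schwarz inequality, $\sum_{j<k}\|p_j\|^{-2}\ge k/L$. On the other hand, (3.4) says that

$$\|g_{j+1}\|^2\le\bigl(1-c\|p_j\|^{-2}\bigr)\|g_j\|^2\le\exp\bigl(-c\|p_j\|^{-2}\bigr)\|g_j\|^2.$$

Multiplying over $j<k$ yields $\|g_k\|\le\tau^k\|g_0\|$ with $\tau=e^{-c/(2L)}$.

By (3.2), $\{x_k\}$ is a Cauchy sequence, and its limit $x^*$ solves (1.1). Every solution lies in $\Omega$, so (3.2) also gives uniqueness and the first inequality in (3.6). □

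**Remark a.** Assumption B cannot simply be omitted. Take $g(x)=\operatorname{diag}(1,3)\,x$, $x_0=(1,1/3)^{\mathrm T}$ and $B_0=\begin{pmatrix}2&3\\3&5\end{pmatrix}$. Then $d_0=(-2,1)^{\mathrm T}$ and $\|g(x_0+\alpha d_0)\|^2=\|g_0\|^2+2\alpha+13\alpha^2$, so no steplength is accepted.

## 4. Superlinear convergence

Write $\nabla g_*=\nabla g(x^*)$. The last assumption of [1] is the following.

**Assumption C.** There are $M_3,\gamma>0$ such that $\|\nabla g(x)-\nabla g_*\|\le M_3\|x-x^*\|^\gamma$ for all $x$ near $x^*$.

For a symmetric positive definite $B$ with eigenvalues $\lambda_i$, the function of Byrd and Nocedal [5] is

$$\psi(B)=\operatorname{tr}B-\ln\det B=\sum_i(\lambda_i-\ln\lambda_i)>0.$$

**Lemma 4.1.** *Let $B$ be symmetric positive definite and $y^{\mathrm T}s>0$. In the notation (2.1)–(2.2),*

$$\psi(B_+)-\psi(B)\le\frac{\|y-s\|^2}{y^{\mathrm T}s}-\|p-u\|^2. \tag{4.1}$$

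**Proof.** Use Lemma 2.1, and then apply $\ln t\le t-1$ to each logarithm:

$$\begin{aligned}
\psi(B_+)-\psi(B)&=\|q\|^2+\ln\frac1{(u^{\mathrm T}q)^2}-\|p\|^2+2\ln(u^{\mathrm T}p)\\
&\le\Bigl(\|q\|^2-2+\frac1{(u^{\mathrm T}q)^2}\Bigr)-\bigl(\|p\|^2-2u^{\mathrm T}p+1\bigr).
\end{aligned}$$

The first bracket equals $(\|y\|^2-2y^{\mathrm T}s+\|s\|^2)/y^{\mathrm T}s$, and the second equals $\|p-u\|^2$. □

**Theorem 4.1.** *Let Assumptions A–C hold. Then the iterates of Algorithm 1 satisfy*

$$\lim_{k\to\infty}\frac{\|(B_k-\nabla g_*)s_k\|}{\|s_k\|}=0. \tag{4.2}$$

*In addition, $\alpha_k=1$ for all large $k$, and $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$.*

**Proof.** As in [4,5], let $Q=\nabla g_*^{-1/2}$ and put

$$\hat B_k=QB_kQ,\qquad\hat s_k=Q^{-1}s_k,\qquad\hat y_k=Qy_k.$$

Multiplying (1.2) by $Q$ on both sides shows that $\hat B_{k+1}$ is the BFGS update of $\hat B_k$ for the pair $\hat s_k,\hat y_k$. Define $\hat u_k,\hat p_k$ from these data by (2.1).

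By (3.6), the segment from $x_k$ to $x_{k+1}$ lies within distance $\tau^k\|g_0\|/m$ of $x^*$. Since $\|Q\|^2\le1/m$ and $\hat y_k^{\mathrm T}\hat s_k=y_k^{\mathrm T}s_k\ge m\|s_k\|^2$, Assumption C gives

$$e_k:=\frac{\|\hat y_k-\hat s_k\|^2}{\hat y_k^{\mathrm T}\hat s_k}\le\frac{\|y_k-\nabla g_*s_k\|^2}{m^2\|s_k\|^2}\le\frac1{m^2}\max_{0\le t\le1}\|\nabla g(x_k+ts_k)-\nabla g_*\|^2=O(\tau^{2\gamma k}).$$

Summing (4.1) and using $\psi>0$, we obtain

$$\sum_{k\ge0}\|\hat p_k-\hat u_k\|^2\le\psi(\hat B_0)+\sum_{k\ge0}e_k<\infty.$$

Thus $\hat p_k-\hat u_k\to0$. As $\hat u_k$ is a unit vector, $\hat u_k^{\mathrm T}\hat p_k\to1$, and (2.2) gives

$$(\hat B_k-I)\hat u_k=(\hat u_k^{\mathrm T}\hat p_k)\hat p_k-\hat u_k\to0.$$

This proves (4.2), because $(B_k-\nabla g_*)s_k=Q^{-1}(\hat B_k-I)\hat s_k$ and $\|\hat s_k\|\le\|Q^{-1}\|\|s_k\|$.

We finish with the argument of Dennis and Moré [2]. The vector $d_k$ is parallel to $s_k$, and $\|d_k\|\le\nu\|g_k\|\to0$. Hence (3.3), (4.2) and $\nabla g_k\to\nabla g_*$ give

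$$g(x_k+d_k)=(\nabla g_k-B_k)d_k+o(\|d_k\|)=o(\|d_k\|)=o(\|g_k\|).$$

So Step 2 accepts $\alpha_k=1$ for all large $k$. For these $k$, by (3.2),

$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\le\frac Mm\,\frac{\|g(x_k+d_k)\|}{\|g_k\|}\to0.\qquad\square$$

**Remark b.** Assumption C was used only to obtain $\sum e_k<\infty$. It may therefore be replaced by $\|\nabla g(x)-\nabla g_*\|\le\mu(\|x-x^*\|)$ near $x^*$, where $\mu$ is nondecreasing and $\int_0^1\mu(t)^2t^{-1}\,dt<\infty$. Indeed, for any $K>0$,

$$\mu(K\tau^k)^2\ln(1/\tau)\le\int_{K\tau^k}^{K\tau^{k-1}}\mu(t)^2t^{-1}\,dt,$$

and the right-hand sides are summable over large $k$. Such a square-Dini condition has already been used by An [17] for a secant acceleration of difference-of-convex iterations.

## 5. Conclusion

Under Assumptions A and B, Algorithm 1 is well defined and converges R-linearly, for every choice of $r,\delta,\rho,\epsilon\in(0,1)$. If Assumption C also holds, it eventually takes unit steps and converges Q-superlinearly. Apart from the backtracking estimate, the proof consists of summing the trace of the update and summing (4.1). It needs no bound on $\|B_k\|$ or $\|B_k^{-1}\|$. The algorithm is unchanged, and we refer to [1] for numerical results.
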